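# How Wide Must a Shared Representation Be? Under-Parameterized Federated Classification with Personalized Heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated classification with personalized heads, each of $M$ clients separates a few of the $m$ classes using shared features of width $k$. We ask at which width this model becomes under-parameterized, and what it learns below that width. We study the regularized cross-entropy objective of Liu, Shen and Yang (2024), with unconstrained features and random label sets, for $m^2\log^2m\ll M\ll m^3$. The critical width is $(c_*+o(1))\,m^{1/10}M^{3/10}$ with an explicit $c_*$, a vanishing fraction of the number of classes. At any fixed fraction of this width, we determine the excess loss and show that the optimal Gram matrix is a low-rank approximation of the noise in the label co-occurrence counts. Just above this width, every local minimum is global.

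## 1 Introduction

Federated representation learning trains one feature map for all clients and a small head for each (Collins et al., 2021). Liu, Shen and Yang (2024) initiated its study when the feature map is too narrow to serve every client perfectly. In their linear model the boundary of this regime is the rank of the ground-truth matrix, and the optimum below it is a truncated singular value decomposition.

Their classification model has no ground-truth matrix. Their discussion of it assumes a width of at least $m$ and predicts a simplex equiangular tight frame (ETF). This leaves a basic question: *at which width does classification with personalized heads become under-parameterized, and what is learned below it?* We answer it when clients draw their label sets at random. Our contributions are as follows.

- **Critical width.** The smallest width that attains the optimal loss is $(c_*+o(1))m^{1/10}M^{3/10}$.
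- **The under-parameterized optimum.** At any fixed fraction of that width, we find the limiting excess loss and the Gram matrix of every minimizer. A truncated eigendecomposition reappears, applied to the random fluctuations in how often two classes share a client.
- **Landscape.** Spurious local minima are absent once the width exceeds the critical one by any fixed factor.
- **Technique.** We compare the co-occurrence matrix with a Gaussian matrix simultaneously under all sparse additive perturbations. This handles Lagrange multipliers and nonlinear errors that depend on the data.

## 2 Related Work

**Neural collapse.** Papyan et al. (2020) observed that class means approach a simplex ETF. For unconstrained features and one classifier, Zhu et al. (2021) proved its optimality and a benign landscape at widths above $m$. Jiang et al. (2024) treat smaller widths, again with one classifier.

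**Federated feature geometry.** Li et al. (2023) and Fan et al. (2023) impose an ETF on the classifier, and Liu et al. (2024) regularize toward one. Shi et al. (2023) explain dimensional collapse through the dynamics of local training. Ma and Obuchi (2026) analyze regression with private features and a shared head. Here the features are shared, and the loss of dimension is a property of the global optimum.

**Random semidefinite programs.** Hastings (2000) and Aspelmeier and Moore (2004) predicted rank $m^{2/5}$ for vector spin-glass ground states. Closest to our work, Esfandiari and Hajiaghayi (2026) determine the optimal rank, and a cubic loss just below it, for linear objectives with orthogonally invariant costs. Bhardwaj and Narayanan (2026) study solution ranks for graphs. Our objective is nonlinear, its diagonal is free, and its random matrix is a hypergraph adjacency matrix without orthogonal invariance.

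Generic landscape guarantees need $k^2$ to be of the order of the number of constraints (Boumal et al., 2016). The analogous count here, over pairs of classes, would give $k\asymp m$. We use the rank-deficiency argument of Burer and Monteiro (2005) and the column-averaging argument of Mei et al. (2017).

**Gaussian comparison.** Brailovskaya and van Handel (2024) and Tropp (2026) compare independent matrix sums with Gaussian matrices. Lemma A.2 follows Tropp's strategy of a multiplicative Lindeberg exchange. The gap monotonicity in Lemma A.3 has a counterpart for non-intersecting Brownian paths in Aggarwal and Huang (2023). We prove both lemmas in the form needed.

## 3 Problem Formulation

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $J=\mathbf1\mathbf1^\top$ and $\Pi=I-J/m$. The $s\times s$ centering matrix is $\Pi_s$. A symmetric $X$ has eigenvalues $\mu_1(X)\ge\mu_2(X)\ge\cdots$, positive part $X_+$, and principal submatrices $X_{\mathcal C}$. The matrix $[X]_k$ keeps the $k$ largest eigenvalues of $X_+$ and sets the rest to zero.

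**Classification with personalized heads.** Client $i$ has a label set $\mathcal C_i\subset[m]$ of size $s\ge2$ and a dataset $\mathcal D_i$ with $N/s$ samples of each of these classes. The objective of Liu et al. (2024, Appendix B.3) is
$$\mathcal L=\frac1M\sum_{i=1}^M\Big[\frac1N\sum_{(x,y)\in\mathcal D_i}\big(\mathcal L_{\rm CE}(H_i^\top\psi(x)+b_i,y)+\lambda_1\|\psi(x)\|^2\big)+\lambda_2\|H_i\|^2\Big].$$
The features $\psi(x)\in\mathbb R^k$ are free variables subject to their Condition 1: class $c$ has the same mean feature $h_c$ at every client that holds it. Each softmax runs over the client's own classes. An $m$-way softmax has the same infimum, approached by sending the biases of absent classes to $-\infty$.

**Definition 3.1 (Critical width).** Let $\mathcal L_k^*$ be the minimum of $\mathcal L$ at width $k$, and let $\mathcal L^*=\min_k\mathcal L^*_k$. The *critical width* $k^*$ is the least $k$ with $\mathcal L_k^*=\mathcal L^*$. The model is *under-parameterized* if $k<k^*$.

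**Random label sets.** The sets $\mathcal C_i$ are independent and uniform. We fix $s$ and $\lambda_1,\lambda_2>0$ with $4s^2\lambda_1\lambda_2<s-1$, and let $m\to\infty$ with
$$m^2\log^2m\ll M\ll m^3 .$$

## 4 A Reduced Loss Function

### 4.1 Eliminating the Heads

Let $Z\in\mathbb R^{m\times k}$ have rows $z_c=h_c/\sqrt{2s\lambda_2}$, and put $K=ZZ^\top$. For a symmetric $s\times s$ matrix $K'$ with $\Pi_sK'\Pi_s\succeq0$, define
$$g(K')=\max_{P\text{ doubly stochastic}}\Big\{-\sum_{a,b}P_{ab}\log P_{ab}-\tfrac12\big\langle K',(I-P)(I-P)^\top\big\rangle\Big\}.$$

**Lemma 4.1.** At every local minimum of $\mathcal L$, all features of class $c$ equal $h_c$. For such features and optimal heads,
$$sM\,\mathcal L=F(K):=\sum_i\big[g(K_{\mathcal C_i})+2s\lambda_1\lambda_2\operatorname{tr}K_{\mathcal C_i}\big].$$
A local minimum of $\mathcal L$ gives a local minimum of $Z\mapsto F(ZZ^\top)$.

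Our results use four positive constants:
$$\theta=2s\sqrt{\frac{\lambda_1\lambda_2}{s-1}},\qquad \rho=\frac1\theta\log\Big(1+\frac{s(1-\theta)}\theta\Big),$$
$$q=\frac{d^2}{du^2}\,g\big(\rho I+u(e_1e_2^\top+e_2e_1^\top)\big)\Big|_{u=0},\qquad\beta=\frac{\theta^2}{sq}.$$
Formula (A.2) below evaluates $q$. For $s=2$ it gives $\beta=\frac\rho2+\frac1{\theta(2-\theta)}$.

### 4.2 Challenges

The function $F$ is convex, but two obstacles remain. First, rank is discontinuous, so approximating a minimizer gives no upper bound on $k^*$.

Second, the width constraint is nonconvex and admits very different configurations. Spreading the classes over a sphere and stacking them on $k$ orthogonal vectors both give $\|K\|^2\approx\rho^2m^2/k$. The stacked configuration has off-diagonal entries of constant size, where a Taylor expansion of $g$ is invalid.

## 5 Theoretical Guarantees

For $a\ne b$, let $A_{ab}$ count the clients holding both $a$ and $b$, and set $A_{aa}=0$. Define
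$$n=\frac{Ms(s-1)}{m(m-1)},\qquad W=\frac{n(J-I)-A}{\sqrt{nm}},\qquad\tau=\beta\sqrt{\frac mn},$$
$$\delta=\Big(\frac{15\pi\rho}{4\tau}\Big)^{2/5},\qquad r=\frac{2}{3\pi}\,m\,\delta^{3/2}.$$

### 5.1 Main Results

The following theorems hold together with probability $1-o(1)$.

**Theorem 5.1 (Critical width).** We have
$$k^*=(1+o(1))\,r=(c_*+o(1))\,m^{1/10}M^{3/10},\qquad c_*=\frac2{3\pi}\Big(\frac{15\pi\rho\sqrt{s(s-1)}}{4\beta}\Big)^{3/5}.$$
The class means of every solution attaining $\mathcal L^*$ span $(1+o(1))r$ dimensions.

**Remark.** A simplex spans $m-1$ dimensions, while $r=o(m)$. Thus the global ETF geometry asserted by Liu et al. (2024, Appendix B.3) fails for these label sets, even at unlimited width.

**Theorem 5.2 (Under-parameterized regime).** Suppose $k/r\to\kappa\in(0,1]$.

(a) The excess loss is
$$\mathcal L_k^*-\mathcal L^*=\frac{(s-1)q\rho^2}{4r}\big(\mathcal P(\kappa)+o(1)\big),\qquad \mathcal P(\kappa)=\frac1\kappa+3\kappa^{2/3}-\frac37\kappa^{7/3}-\frac{25}7 .$$

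(b) Every width-$k$ minimizer satisfies $\|K-K^\circ\|=o(\|K^\circ\|)$, where
$$K^\circ=\tau\,\big[W-(2-\zeta\delta)I\big]_k,\qquad\zeta=\frac2{5\kappa}+\frac35\kappa^{2/3}.$$

Moreover, for fixed $\eta>0$ and every $1\le k\le(1-\eta)r$, every local minimum has $\mathcal L-\mathcal L^*=\Theta(1/k)$.

**Remark.** Since $\mathcal P(\kappa)=\int_\kappa^1(1-y^{5/3})^2y^{-2}dy$, the price of under-parameterization vanishes like $\frac{25}{27}(1-\kappa)^3$ at the critical width.

**Theorem 5.3 (Landscape).** For fixed $\eta>0$ and every $k\ge(1+\eta)r$, every local minimum of $\mathcal L$ attains $\mathcal L^*$.

**Remark.** By Theorem 5.1, the factor $1+\eta$ cannot be replaced by $1-\eta$.

### 5.2 Proof Sketch

Near $K=\rho I$, the loss behaves like $\frac12\|K\|^2-\tau\langle W,K\rangle$ with the diagonal held at $\rho$. The linear term favors the top eigenvectors of $W$, and the quadratic term favors using many of them. They balance at rank $r$.

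**Main steps of the proof.** We first lower bound this spectral problem, even when a sparse set of entries is exempt from the quadratic term. This excludes stacked configurations. We then build a matching configuration by convex duality. Finally, we show that the eigenvalues of $K/\tau$ at a local minimum are spaced at least as widely as those of a Gaussian matrix. Their sum is $(1+o(1))\rho m/\tau$, so there is room for only $(1+o(1))r$ of them.

## 6 Conclusion

We located the under-parameterized regime of federated classification and described the optimum and the landscape near its boundary. The results are asymptotic and concern training loss with unconstrained features. We do not treat $M=O(m^2\log^2 m)$, and for $k=o(r)$ we obtain only the order of the excess loss.

## Appendix A: Analysis of the Reduced Loss

**Notations.** Constants $c,C$ do not depend on $m$, $M$ or $k$. For matrices, $o(\cdot)$ refers to the Frobenius norm. A *hollow* matrix is symmetric with zero diagonal. Put
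$$t=\rho/\tau,\quad\Lambda=\delta\sqrt r,\quad\Xi=\tau\Lambda,\quad\omega_j=\delta(j/r)^{2/3},\quad\epsilon=(\log^2m/n)^{1/6}\to0 .$$
The definitions give
$$mt=\tfrac25r\delta,\quad\Xi=\frac{5\rho m}{2\sqrt r},\quad\delta\gg m^{-1/5},\quad m^{7/10}\ll r\ll m,\quad1\ll\tau\ll\sqrt m\ll\Xi\ll m.\tag{A.1}$$
We work on the events of Lemmas A.1 and A.2, on which the argument is deterministic. Lemmas A.1–A.3 are proved in Section A.3.

### A.1 Preliminaries

*Proof of Lemma 4.1.* For fixed heads, $\mathcal L$ is strictly convex in the features, and the shared-mean constraint is linear. Jensen's inequality therefore forces all features of class $c$ to equal $h_c$.

Let $Z_i$ collect the rows in $\mathcal C_i$, and put $V_i=\sqrt{2s\lambda_2}H_i$. Apart from the trace term, $s$ times the loss of client $i$ equals
$$\max_{P\text{ row-stochastic}}\Big\{-\sum P_{ab}\log P_{ab}-\langle I-P,Z_iV_i+\mathbf1b_i^\top\rangle\Big\}+\tfrac12\|V_i\|^2 .$$
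Exchange the minimum over the head with this maximum. Minimizing in $b_i$ forces $P$ to be doubly stochastic, and minimizing in $V_i$ gives $V_i=Z_i^\top(I-P)$. This yields $g$. The last claim follows because the loss is convex in the heads, and the optimal heads depend continuously on $Z$ once the sum of each bias vector is fixed. ∎

**Derivatives of $g$.** The function $g$ is convex and depends only on $\Pi_sK'\Pi_s$. Its maximizer $P$ is unique, entrywise positive, and smooth in $K'$ by the implicit function theorem. Thus $\nabla g=-\frac12(I-P)(I-P)^\top$ and
$$\nabla^2g(K')[E,E]=\max_{\dot P=\Pi_s\dot P\Pi_s}\Big\{2\langle E(I-P),\dot P\rangle-\sum\frac{\dot P_{ab}^2}{P_{ab}}-\langle K',\dot P\dot P^\top\rangle\Big\}.\tag{A.2}$$
By Perron–Frobenius, $I-P$ has range $\mathbf1^\perp$. So (A.2) is positive whenever $\Pi_sE\Pi_s\ne0$, in particular for hollow $E\neq0$. At $K'=\rho I$, symmetry and the definition of $\rho$ give $P=I-\theta\Pi_s$.

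**Bounded features.** A local minimum satisfies $\nabla F(K)Z=0$. This says that $4s\lambda_1\lambda_2z_a$ is the average, over clients holding $a$, of row $a$ of $(I-P_i)V_i^\top$. Comparison with the zero head gives $\|V_i\|^2\le2s\log s$. Hence every local minimum, at any width, lies in
$$\mathcal K=\{K\succeq0:\ \max_aK_{aa}\le C_0\}$$
for a constant $C_0\ge\rho$. Minimizers exist because $g\geq 0$ makes $F$ coercive.

**Normalization.** Put $x=\operatorname{diag}K-\rho\mathbf1$ and define the hollow matrix
$$U=K-\rho I-\tfrac12(x\mathbf1^\top+\mathbf1x^\top).$$
Then $g(K_{\mathcal C})=g(\rho I+U_{\mathcal C})$. On hollow matrices, define
$$\varphi(E)=g(\rho I+E)-g(\rho I)-\langle\nabla g(\rho I),E\rangle,\quad\mathcal R(U)=\frac2{nq}\sum_i\varphi(U_{\mathcal C_i}),\quad\mathcal Q=\nabla^2\mathcal R(0).$$
On the compact convex set of blocks arising from $\mathcal K$, the Hessian of $\varphi$ is Lipschitz and lies between $cI$ and $CI$.

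Since $\nabla g(\rho I)+2s\lambda_1\lambda_2I=\frac{\theta^2}{2s}(J-I)$, the function $\frac2{nq}F$ equals $\frac\beta n\langle A,K\rangle+\mathcal R(U)$ up to a constant. Therefore
$$\mathcal L=\text{const}+\frac{(s-1)q}{2m(m-1)}\,\mathcal G(K),\tag{A.3}$$
where
$$\mathcal G(K)=\beta\mathbf1^\top K\mathbf1+\tau\langle2I-W,K\rangle-(2\tau+\beta)\mathbf1^\top x+\mathcal R(U).$$

**Lemma A.1 (Quadratic model).** With probability $1-o(1)$, we have $n/2\le A_{ab}\le2n$ for all $a\ne b$, and the following hold uniformly over hollow $U$.

(i) $\mathcal QU-U$ is a symmetric matrix of rank at most two plus $o(\|U\|)$.

(ii) $\|\Pi U\Pi\|^2-o(\|U\|^2)\le\langle U,\mathcal QU\rangle\le(1+o(1))\|U\|^2+C\|U\mathbf1\|^2/m$.

In particular, $\frac1n\sum_i\|U_{\mathcal C_i}\|^p\asymp\sum_{a,b}|U_{ab}|^p$ for each fixed $p\geq 1$.

**Gaussian comparison.** Call a symmetric matrix *sparse* if it has at most $\epsilon^{-3}\Xi^2$ nonzero entries, each of modulus at most $m^3$. Let $\mathcal M$ consist of all matrices $B$, $B-\frac\beta\tau J$ and $\Pi B\Pi$ with $B$ sparse. Let $G$ be a GOE matrix with off-diagonal variance $1/m$. Write $S_j=\mu_1+\dots+\mu_j$ and $\bar\mu_j(D)=\mathbb E\mu_j(G+D)$.

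**Lemma A.2 (Uniform comparison).** With probability $1-o(1)$, for all $D\in\mathcal M$ and $j\le m$,
$$|S_j(W+D)-\mathbb E_GS_j(G+D)|\le Cjm^{-1/4}+\epsilon\Lambda\sqrt{j/\log m}.$$

**Lemma A.3 (Gap monotonicity).** For every symmetric $D$ and $j\le l$,
$$\bar\mu_j(D)-\bar\mu_l(D)\ge\bar\mu_j(0)-\bar\mu_l(0).$$

Let $[\gamma_j,2]$ have semicircle mass $j/m$. We use the following form of rigidity (Erdős, Yau and Yin, 2012): for large $m$,
$$\Pr\big(\max_j|\mu_j(G)-\gamma_j|>m^{-1/2}\big)\le m^{-10}.$$
We also have $\gamma_j=2-\omega_j+o(\delta)$ for $j=O(r)$, and $\gamma_j-\gamma_l\ge\omega_l-\omega_j$ for all $j\le l$. Indeed, with $\gamma=2\cos\phi$ one has $\omega^{3/2}=\frac32(\phi-\sin\phi\cos\phi)\ge\sin^3\phi$, so $d\omega/d\phi\le2\sin\phi$.

We record three consequences for $D\in\mathcal M$. Let $k\ge cr$, fix $\eta>0$, and put $w=\lceil\eta k\rceil$. Since $\mu_j\ge(S_{j+w}-S_j)/w\ge\mu_{j+w}$, Lemma A.2 gives, for indices that are $O(k)$,
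$$\mu_j(W+D)\ge\bar\mu_{j+w}(D)-o(\delta),\qquad\mu_{j+w}(W+D)\le\bar\mu_j(D)+o(\delta).\tag{A.4}$$

Next let $X=W+D+E$, where $E$ is a matrix of bounded rank plus $o(\Lambda)$. The $w$-th singular value of $E$ is $o(\delta)$. Weyl's inequalities, (A.4) and Lemma A.3 give
$$\mu_j(X)-\mu_l(X)\ge\omega_{l-2w}-\omega_{j+2w}-o(\delta)\qquad(j+4w\le l=O(k)).\tag{A.5}$$

Finally, the increments of $j\mapsto\epsilon\Lambda\sqrt{j/\log m}$ are decreasing and have Euclidean norm $o(\Lambda)$. Weak majorization and Jensen's inequality give, for every real $y$,
$$\|(W+D-yI)_+\|\le\big(\mathbb E\|(G+D-(y-Cm^{-1/4})I)_+\|^2\big)^{1/2}+o(\Lambda).\tag{A.6}$$
In particular, $\|(W-2I)_+\|=o(\Lambda)$.

**A priori bounds.** For $K\in\mathcal K$, put $\mathcal N^2=\|U\|^2+\mathbf1^\top K\mathbf1$. We have
$$\tfrac12(mI+J)x=K\mathbf1-\rho\mathbf1-U\mathbf1,\qquad\|K\mathbf1\|^2\le\|K\|_{\rm op}\,\mathbf1^\top K\mathbf1 .$$
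As $\|K\|_{\rm op}\le C_0m$, it follows that $\sqrt m\|x\|\le C(\mathcal N+1)$ and $\|K\|\le C(\mathcal N+\sqrt m)$. Also $\tau\langle2I-W,K\rangle\ge-o(\Xi)\|K\|$. Hence
$$\mathcal G(K)\ge c\,\mathcal N^2-o(\Xi^2).\tag{A.7}$$
Call $K\in\mathcal K$ *regular* if $\mathcal N=O(\Xi)$. For regular $K$, the same inequalities give
$$\|K\|+\sqrt m\|x\|=O(\Xi),\quad\operatorname{tr}K\sim\rho m,\quad\|K\mathbf1\|^2=o(m\Xi^2),\quad\Pi U\Pi=K+o(\Xi),\tag{A.8}$$
and the term $(2\tau+\beta)\mathbf1^\top x$ in $\mathcal G$ is $o(\Xi^2)$.

### A.2 Proof of the Main Theorems

For $\kappa\in(0,1]$ and $\zeta$ as in Theorem 5.2, direct integration gives
$$\int_0^\kappa(\zeta-y^{2/3})\,dy=\frac25,\qquad\Phi(\kappa):=\frac{2\zeta}5-\frac12\int_0^\kappa(\zeta-y^{2/3})^2dy=\frac27+\frac2{25}\mathcal P(\kappa).$$
Note that $\zeta\ge\kappa^{2/3}$. We use the convex function
$$\chi_k(X)=\tfrac12\|[X]_k\|^2=\max\big\{\langle X,Y\rangle-\tfrac12\|Y\|^2:\ Y\succeq0,\ \operatorname{rank}Y\le k\big\}.\tag{A.9}$$

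#### A.2.1 Step 1: A Lower Bound Robust to Large Entries

**Proposition A.4.** Let $k\le m$ with $\min(k/r,1)\to\kappa\in(0,1]$, and put $X=W-(2-\zeta\delta)I$. Let $Y\succeq0$ have rank at most $k$ and trace $(1+o(1))mt$. Let $D=\Pi B\Pi$, where $B$ is sparse and hollow with $\|B\|=O(\Lambda)$. Then
$$\tfrac12\|Y-D\|^2+\langle2I-W,Y\rangle\ge(\Phi(\kappa)-o(1))\Lambda^2 .$$
If equality holds up to $o(\Lambda^2)$ with $D=0$, then $Y=[X]_k+o(\Lambda)$.

*Proof.* By (A.1) and (A.9), the left side is at least $\frac12\|D\|^2-\chi_k(X+D)+(\frac{2\zeta}5+o(1))\Lambda^2$. So it suffices to show
$$\chi_k(X+D)\le\frac{\Lambda^2}2\int_0^\kappa(\zeta-y^{2/3})^2dy+\tfrac12\|D\|^2+o(\Lambda^2).\tag{A.10}$$

Put $G'=G-(2-\zeta\delta-Cm^{-1/4})I$. The gradient of $\chi_m$ is the positive part, which is 1-Lipschitz. Hence
$$\chi_m(G'+D)\le\chi_m(G')+\langle G'_+,D\rangle+\tfrac12\|D\|^2 .$$
By invariance and rigidity, $\mathbb EG'_+=O(t)I$. Also $|\operatorname{tr}D|\le\|B\|$. Thus (A.6) and rigidity give
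$$\chi_m(X+D)\le\frac{\Lambda^2}2\int_0^\infty(\zeta-y^{2/3})_+^2dy+\tfrac12\|D\|^2+o(\Lambda^2).$$
This proves (A.10) when $\kappa=1$.

For $\kappa<1$ we subtract the eigenvalues beyond the $k$-th. Let $j=O(r)$, and let $P_G$ project onto the top $j+w$ eigenvectors of $G$. Compressing to that space gives
$$\mu_j(G+D)\ge\mu_{j+w}(G)-\|P_GD\|/\sqrt w,\qquad\mathbb E\|P_GD\|^2=\tfrac{j+w}m\|D\|^2=o(\Lambda^2).$$
Apply (A.4) and let $\eta\downarrow0$. We obtain $\mu_j(X+D)\ge\zeta\delta-\omega_j-o(\delta)$, uniformly for $j=O(r)$. The eigenvalues with $j>k$ therefore contribute at least $\frac{\Lambda^2}2\int_\kappa^\infty(\zeta-y^{2/3})_+^2dy-o(\Lambda^2)$ to $\chi_m(X+D)$. This proves (A.10).

For the equality case, write $x_j,y_j$ for the eigenvalues of $X,Y$. By the trace inequality,
$$d(f):=\sum_jf(x_j)y_j-\langle f(X),Y\rangle\ge0$$
for every nondecreasing $f$. Near equality and (A.10) imply
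$$\tfrac12\sum_{j\le k}\big(y_j-(x_j)_+\big)^2+d(\mathrm{id})\le\tfrac12\|Y\|^2-\langle X,Y\rangle+\chi_k(X)=o(\Lambda^2).$$
Let $f(u)$ be $u_+$ times the ramp that rises from $0$ at $x_k-\eta\delta$ to $1$ at $x_k$. By (A.4) with $D=0$, $x_j=\zeta\delta-\omega_j+o(\delta)$ for $j\asymp r$. Hence $f$ is $C/\eta$-Lipschitz and $\|f(X)-[X]_k\|^2=O(\eta\Lambda^2)$. Since $\frac C\eta\mathrm{id}-f$ is nondecreasing, $d(f)\le\frac C\eta d(\mathrm{id})$. Consequently
$$\|Y-f(X)\|^2=\sum_j(y_j-f(x_j))^2+2d(f)=O(\eta\Lambda^2)+o(\Lambda^2).$$
Let $\eta\downarrow0$. ∎

#### A.2.2 Step 2: A Matching Configuration

**Proposition A.5.** For each $\kappa\in(0,1]$ there is $\hat K\succeq0$ of rank at most $(\kappa+o(1))r$ with $\mathcal G(\hat K)\le(\Phi(\kappa)+o(1))\Xi^2$.

*Proof.* Put $k=\lfloor\kappa r\rfloor$. Minimize $\chi_k(W-\frac\beta\tau J+D)-t\operatorname{tr}D$ over diagonal $D$. The value at $D=-2I$ is $O(m)$, and the first term is at least $\frac12(D_{aa}-\beta/\tau)_+^2$ for each $a$. So a minimizer $\hat D$ exists, with entries $O(m^2)$. Put $\hat X=W-\frac\beta\tau J+\hat D$.

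By optimality, some $\hat Y\in\partial\chi_k(\hat X)$ has constant diagonal $t$. By Danskin's theorem, $\hat Y$ is a convex combination of maximizers in (A.9). Its range therefore lies in the span of the eigenvectors of $\hat X$ with eigenvalue at least $\mu_k(\hat X)$. By (A.5), its rank is at most $k+o(r)$. By concavity,
$$\langle\hat X,\hat Y\rangle-\tfrac12\|\hat Y\|^2\ge\chi_k(\hat X).$$

We now bound $\chi_k(\hat X)$ from below. The map $D\mapsto\mathbb ES_j(G-\frac\beta\tau J+D)$ is convex and permutation invariant. Averaging over permutations, rank-one interlacing and Lemma A.2 give
$$S_j(\hat X)\ge\sum_{l\le j}\big(2-\omega_l+\operatorname{tr}\hat D/m\big)-o(r\delta)\qquad(j\le k).$$
Choose $\xi_j\propto\zeta\delta-\omega_j$ for $j\le k$, with sum $mt$. The proportionality factor is $1+o(1)$, and the $\xi_j$ are nonnegative and decreasing. Summation by parts yields
$$\chi_k(\hat X)\ge\sum_j\xi_j\mu_j(\hat X)-\tfrac12\|\xi\|^2\ge2mt+t\operatorname{tr}\hat D-(\Phi(\kappa)+o(1))\Lambda^2 .$$
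Thus $\hat K=\tau\hat Y$ has diagonal $\rho$ and satisfies
$$\tfrac12\|\hat K\|^2+\tau\langle2I-W,\hat K\rangle+\beta\mathbf1^\top\hat K\mathbf1\le(\Phi(\kappa)+o(1))\Xi^2.\tag{A.11}$$
Since the middle term is at least $-o(\Xi)\|\hat K\|$, the matrix $\hat K$ is regular.

Let $B$ collect the entries of $\hat U=\hat K-\rho I$ with modulus above $\epsilon$. It is sparse, and (A.8) gives
$$\|\hat K-\Pi B\Pi\|^2\le\|\hat U-B\|^2+o(\Xi^2)\le\|\hat K\|^2-\|B\|^2+o(\Xi^2).$$
Proposition A.4, applied to $\hat Y$ and $B/\tau$, and (A.11) now force $\|B\|=o(\Xi)$. Therefore
$$\sum|\hat U_{ab}|^3\le\epsilon\|\hat U\|^2+\rho\|B\|^2=o(\Xi^2).$$
Taylor's theorem, Lemma A.1(ii) and (A.8) give $\mathcal R(\hat U)\le\frac12\|\hat K\|^2+o(\Xi^2)$. The claim follows from (A.11). ∎

Write $\mathcal G^*=\min_{K\succeq0}\mathcal G(K)$. Proposition A.5 shows $\mathcal G^*\le C\Xi^2$.

#### A.2.3 Step 3: The Rank of a Local Minimum

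**Proposition A.6.** Let $Z\in\mathbb R^{m\times k}$ be a local minimum, and let $K=ZZ^\top$.

(a) $\mathcal G(K)\le\mathcal G^*+Cm^2/k$.

(b) If $\operatorname{rank}Z<k$, then $\mathcal G(K)=\mathcal G^*$.

(c) If $\operatorname{rank}Z=k$, then $k\le(1+o(1))r$.

*Proof.* Put $T=\nabla\mathcal R(U)$ and
$$\Gamma=\nabla\mathcal G(K)=\tfrac\beta nA+T-\operatorname{Diag}(T\mathbf1).$$
The entries of $T$ and the off-diagonal entries of $\Gamma$ are bounded. For a direction $\dot Z$, let
$$\dot K=\dot ZZ^\top+Z\dot Z^\top,\qquad\dot x=\operatorname{diag}\dot K,\qquad\dot U=\dot K-\tfrac12(\dot x\mathbf1^\top+\mathbf1\dot x^\top).$$
Local minimality gives
$$\Gamma Z=0,\qquad2\langle\Gamma,\dot Z\dot Z^\top\rangle+\nabla^2\mathcal R(U)[\dot U,\dot U]\ge0.\tag{A.12}$$

(a) Take $\dot Z=ve_l^\top$ with $\|v\|=1$, and sum over $l\le k$. Since $K\in\mathcal K$, the values of $\|\dot U\|^2$ sum to $O(m)$. Hence $\Gamma\succeq-(Cm/k)I$. For a global minimizer $K^*$, convexity gives $\mathcal G(K)-\mathcal G^*\le-\langle\Gamma,K^*\rangle\le Cm^2/k$.

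(b) Take $\dot Z=vu^\top$ with $u\neq 0$ and $Zu=0$. Then (A.12) gives $\Gamma\succeq0$. Together with $\Gamma K=0$, this is global optimality.

(c) Assume $k\ge r$. By (a) and (A.7), $K$ is regular. Fix a small $\eta>0$ and put $w=\lceil\eta k\rceil$. We first prove
$$\mu_w(-\Gamma)\le\mu_{k-w+1}(K)+o(m/k).\tag{A.13}$$
Assume the left side is positive, and rotate $Z$ so that its columns $Z_l$ are orthogonal with $\|Z_l\|^2=\mu_l(K)$.

Draw $v$ uniformly from the top $w$ orthonormal eigenvectors of $-\Gamma$, and call its eigenvalue $\nu$. Independently, draw $l$ uniformly from the last $w$ columns. Then $v\perp Z_l$, and both $\nu$ and $\mu_l(K)$ are $O(m/k)$. Use the direction
$$\dot Z=ve_l^\top-\operatorname{Diag}(u)Z,\qquad u_a=v_aZ_{al}/\rho .$$
Its second term nearly preserves the feature norms. We have $\mathbb Ev_a^2\le1/w$ and $\mathbb EZ_{al}^2\le C/w$. Hence $\mathbb E\|u\|^2\le C/w$ and $\mathbb Eu_a^2\le C/w^2$.

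*The gradient term.* We have
$$\langle\Gamma,\dot Z\dot Z^\top\rangle=-\nu+2\nu\rho\|u\|^2+u^\top(\Gamma\circ K)u .$$
The entrywise product $\Gamma\circ K$ has zero row sums, because $\Gamma K=0$. Also $(K^2)_{aa}\le K_{aa}\|K\|=O(\Xi)$. So
$$\|\Gamma\circ K\|_{\rm op}\le C\max_a\sum_b|K_{ab}|\le C\sqrt{m\Xi}=o(m).$$
Thus $\mathbb E\langle\Gamma,\dot Z\dot Z^\top\rangle\le-\mu_w(-\Gamma)+o(m/k)$.

*The Hessian term.* Put $\Delta=vZ_l^\top+Z_lv^\top$. Then $\dot K=\Delta-\operatorname{Diag}(u)K-K\operatorname{Diag}(u)$ and $\dot x_a=-2u_ax_a$. By (A.8) and $r\gg\sqrt m$,
$$\mathbb E\|\dot U-\Delta\|^2\le C\Xi/w+C\Xi^2/w^2=o(m/k).$$
Moreover, $\|\Delta\|^2=2\mu_l(K)$ and $\mathbb E\|\Delta\mathbf1\|^2/m\le2\mu_{k-w+1}(K)/w$. Lemma A.1(ii) gives
$$\mathbb E\langle\dot U,\mathcal Q\dot U\rangle\le2\mu_{k-w+1}(K)+o(m/k).$$
Replacing $\mathcal Q$ by $\nabla^2\mathcal R(U)$ changes this by at most $\frac Cn\sum_i\|U_{\mathcal C_i}\|\,\mathbb E\|\dot U_{\mathcal C_i}\|^2$. The blocks $U_{\mathcal C_i}$ are bounded, and $\mathbb E\Delta_{ab}^2\le C\,\mathbb E(v_a^2+v_b^2)/w$. By Cauchy–Schwarz, the change is at most
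$$C\|U\|\Big(\sum_{a,b}(\mathbb E\Delta_{ab}^2)^2\Big)^{1/2}+o(m/k)\le C\Xi\sqrt{m/w^3}+o(m/k)=o(m/k).$$
Averaging (A.12) proves (A.13).

*Counting eigenvalues.* Put $X=(K-\Gamma)/\tau$. Since $K\Gamma=0$, the spectrum of $\tau X$ consists of the $k$ positive eigenvalues of $K$ and the eigenvalues of $-\Gamma$ on $\ker K$. Therefore $\mu_k(X)>0$. Since $m/(k\tau)=O(\delta)$, (A.13) also gives
$$\mu_j(K)/\tau\ge\mu_{j+w}(X)-o(\delta)\qquad(j\le k-w).$$

By Taylor's theorem, $\sum_{a,b}|(T-\mathcal QU)_{ab}|\le C\|U\|^2=O(\Xi^2)$. So only $O(\Xi^2/\epsilon)$ entries of $T-\mathcal QU$ exceed $\epsilon$ in modulus, and the remaining entries have norm $o(\Xi)$. By Lemma A.1(i) and the definition of $U$,
$$X=W+B+(\text{bounded rank})+o(\Lambda),$$
where the sparse matrix $B$ collects those large entries and the diagonal terms.

Now (A.5) with $l=k$ gives
$$\mu_j(K)/\tau\ge\omega_{k-2w}-\omega_{j+3w}-o(\delta)\qquad(j\le k-5w).$$
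Summing over $j$ yields $\operatorname{tr}K/\tau\ge(\frac25-O(\eta)-o(1))\,k\omega_k$. But $\operatorname{tr}K/\tau=(\frac25+o(1))r\delta$ by (A.1) and (A.8). Hence $(k/r)^{5/3}\le1+O(\eta)+o(1)$. Let $\eta\downarrow0$. ∎

#### A.2.4 Putting the Steps Together

**Proof of Theorem 5.2.** Let $k\le m$ with $\min(k/r,1)\to\kappa\in(0,1]$, and let $K$ minimize $\mathcal G$ at width $k$. Apply Proposition A.5 with $\kappa'<\kappa$ and let $\kappa'\uparrow\kappa$. This gives $\mathcal G(K)\le(\Phi(\kappa)+o(1))\Xi^2$, so $K$ is regular.

Choose integers $p\to\infty$ with $\epsilon p^p\to0$. For some $\epsilon'\in\{\epsilon,\epsilon p,\dots,\epsilon p^{p-1}\}$, the entries of $U$ with modulus in $(\epsilon',p\epsilon']$ have squared norm at most $\|U\|^2/p$. Split $U=U_0+U_1+B$ into the entries below, inside and above this interval. Then $U_1=o(\Xi)$ and $B$ is sparse.

Let $Q$ be the quadratic form $\nabla^2\varphi(0)$. For a client with $B_{\mathcal C}=0$,
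$$\varphi(U_{\mathcal C})\ge\tfrac12Q(U_{0,\mathcal C})-C\|U_{1,\mathcal C}\|\|U_{\mathcal C}\|-Cp\epsilon'\|U_{\mathcal C}\|^2 .$$
For any other client, $Q(U_{0,\mathcal C})\le Cp^{-2}\|B_{\mathcal C}\|^2$. Strong convexity then gives
$$\varphi(U_{\mathcal C})\ge\tfrac12Q(U_{0,\mathcal C})+c\|B_{\mathcal C}\|^2 .$$
Sum over clients, and use Lemma A.1(ii), (A.8) and then Proposition A.4:
$$\begin{aligned}\mathcal G(K)&\ge\tfrac12\|K-\Pi B\Pi\|^2+\tau\langle2I-W,K\rangle+c\|B\|^2-o(\Xi^2)\\&\ge\Phi(\kappa)\Xi^2+c\|B\|^2-o(\Xi^2).\end{aligned}$$
Hence $\mathcal G(K)=(\Phi(\kappa)+o(1))\Xi^2$ and $B=o(\Xi)$. The equality case of Proposition A.4 proves (b).

Taking $k=m$ gives $\mathcal G^*=(\frac27+o(1))\Xi^2$. Part (a) now follows from (A.1) and (A.3).

For the final statement, the upper bound is Proposition A.6(a). For the lower bound, $U+\rho I$ has trace $\rho m$ and rank at most $k+2$. So $\|U\|^2\ge\rho^2m^2/(k+2)-\rho^2m$. By (A.7), $\mathcal G(K)-\mathcal G^*\ge cm^2/k$ whenever $k\le c'r$, for a small constant $c'$. For $c'r\le k\le(1-\eta)r$, use part (a) and the monotonicity of $\mathcal L_k^*$. ∎

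**Proof of Theorem 5.1.** Let $K^*$ attain $\mathcal G^*$. The argument above with $k=m$ gives $K^*/\tau=(W-(2-\delta)I)_++o(\Lambda)$. For fixed $\eta>0$, the matrix on the right has at least $(1-\eta)r$ eigenvalues above $c\eta\delta$, by (A.4). Thus $\operatorname{rank}K^*\ge(1-o(1))r$.

Factor $K^*=ZZ^\top$ with $Z$ of full column rank. Proposition A.6(c) gives the matching upper bound. Since $k^*$ is the least rank of such a $K^*$, we have $k^*=(1+o(1))r$. Substituting $n$, $\tau$ and $\delta$ into $r$ gives $c_*$. ∎

**Proof of Theorem 5.3.** For $k\ge(1+\eta)r$, Proposition A.6(c) shows that every local minimum is rank deficient. By Proposition A.6(b), it attains $\mathcal L^*$. ∎

### A.3 Auxiliary Lemmas

**Proof of Lemma A.1.** The bounds on $A_{ab}$ follow from Chernoff's inequality.

Index hollow matrices by pairs of classes. By symmetry and the definition of $q$, $\mathbb E\mathcal Q$ has diagonal $1$. It has a common entry $O(1/m)$ for pairs that meet, and a common entry $O(1/m^2)$ for disjoint pairs. Consequently,
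$$(\mathbb E\mathcal Q\,U)_{ab}=(1+O(1/m))U_{ab}+v_a+v_b\quad(a\ne b),\qquad\|v\|\le C\|U\mathbf1\|/m.\tag{A.14}$$
This gives (i) and the upper bound in (ii) for $\mathbb E\mathcal Q$.

The positive semidefinite operator $\mathbb E\mathcal Q$ acts as the scalar $1+O(1/m)$ on $\mathcal H_0=\{U:U\mathbf1=0\}$. Let $U'$ be the projection of $U$ onto $\mathcal H_0$. The off-diagonal entries of $U-U'$ have the form $u_a+u_b$, with $\|u\|\le C\|U\|/\sqrt m$. So $\Pi U\Pi=U'+o(\|U\|)$, which gives the lower bound.

Finally, $\mathcal Q$ is a sum of independent positive semidefinite operators of norm $O(1/n)$, and $\|\mathbb E\mathcal Q\|_{\rm op}=O(1)$. The matrix Bernstein inequality gives $\|\mathcal Q-\mathbb E\mathcal Q\|_{\rm op}=O(\sqrt{\log m/n})=o(1)$ with probability $1-o(1)$. ∎

**Proof of Lemma A.2.** Write $W=\sum_iW_i$, with one independent centered term per client. Then $\|W_i\|\le R:=2s/\sqrt{nm}$. The case $j=m$ is trivial, since $S_m$ is the trace.

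*Smoothing.* Put $\alpha=m^{1/4}\log m$ and $f(u)=\alpha^{-1}\log(1+e^{\alpha u})$. For $j<m$, define
$$\Psi(X)=\min_y\{jy+\operatorname{tr}f(X-yI)\}.$$
Since $f(u)\ge u_+$, we have $\Psi\ge S_j$. Choosing $y=\mu_j(X)+\alpha^{-1}\log m$ gives $\Psi\le S_j+Cjm^{-1/4}$.

We claim that along any line with direction $E$,
$$|\Psi'''|\le12\alpha\|E\|\,\Psi''.\tag{A.15}$$
The function $p=f'$ satisfies $|p''|\le\alpha p'$. For $u\le v\le z$, its divided differences therefore obey
$$|p[u,v,z]|\le\frac1{z-u}\int_u^z|p''|\le\alpha\,p[u,z]\le\alpha\sqrt{p[u,z]\max(p[u,v],p[v,z])}.$$
By stationarity in $y$, $\Psi''$ and $\Psi'''$ are the corresponding derivatives of $\operatorname{tr}f$ in the direction $\tilde E=E-y'I$. Here $y'$ is a weighted average of diagonal entries of $E$ in an eigenbasis of $X-yI$, so $|y'|\le\|E\|$. In that basis, with divided differences taken at the eigenvalues,
$$\Psi''=\sum p_{ab}\tilde E_{ab}^2,\qquad\Psi'''=2\sum p_{abc}\tilde E_{ab}\tilde E_{bc}\tilde E_{ca}.$$
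Put $H_{ab}=\sqrt{p_{ab}}\,|\tilde E_{ab}|$, and let $|\tilde E|$ be the entrywise modulus. Then
$$|\Psi'''|\le6\alpha\operatorname{tr}(H^2|\tilde E|)\le6\alpha\,\big\||\tilde E|\big\|_{\rm op}\Psi'',$$
which proves (A.15).

*Exchange.* By (A.15), $\Psi(X+E)-\Psi(X)-\langle\nabla\Psi(X),E\rangle$ is within a factor $e^{\pm12\alpha\|E\|}$ of $Q_X(E):=\frac12\nabla^2\Psi(X)[E,E]$. Let $\tilde W_i$ be independent centered Gaussian matrices with the covariances of the $W_i$. Uniformly in $X$ and $0\le\xi\le2$,
$$\mathbb E\Psi(X+W_i)-\Psi(X)=(1+O(\alpha R))\,\mathbb EQ_X(W_i),$$
$$\mathbb E\Psi(X+\xi\tilde W_i)-\Psi(X)=\xi^2(1+O(\alpha R))\,\mathbb EQ_X(W_i).$$
The second line uses Cauchy–Schwarz, the subgaussian tail of $\|\tilde W_i\|/R$, and $\mathbb EQ_X(\tilde W_i)^2\le3(\mathbb EQ_X(\tilde W_i))^2$.

Replace the summands one at a time, and put $\tilde W=\sum\tilde W_i$. Then $\mathbb E\Psi(D+W)$ lies between the two values $\mathbb E\Psi(D+(1\pm C\alpha R)\tilde W)$. Note that $\alpha R=o(m^{-1/4})$.

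The covariance matrix of $(\sqrt m\,W_{ab})_{a<b}$ also has the form (A.14). It is bounded, and equals $1+O(1/m)$ on $\mathcal H_0$, which has codimension $m$. Applying its square root to the off-diagonal part of $G$ gives a coupling with $\mathbb E\|\tilde W-G\|^2=O(1)$. Since $S_j$ is $\sqrt j$-Lipschitz and $\mathbb E\|G\|_{\rm op}=O(1)$, every fixed $D$ satisfies
$$|\mathbb ES_j(W+D)-\mathbb ES_j(G+D)|\le Cjm^{-1/4}+C\sqrt j.\tag{A.16}$$

*Uniformity.* Let $\mathcal F$ be a finite family of convex 1-Lipschitz functions. Take an independent copy $W'=\sum W_i'$, with counts $A'$, and independent signs $\sigma_i$. Then $(W,W')$ has the law of the pair
$$\tfrac12(W+W')\pm\tfrac12\sum_i\sigma_i(W_i-W_i').$$
By entrywise Cauchy–Schwarz, each is an affine function of $\sigma$ with Lipschitz constant $L\le C\sqrt{\max_{a,b}(A+A')_{ab}/(nm)}$. Chernoff's inequality gives $\mathbb EL\le C/\sqrt m$.

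Talagrand's inequality states that a convex $L$-Lipschitz function of independent signs is subgaussian about its mean with parameter $CL$. The two members of the pair have the same conditional law. Hence
$$\mathbb E\max_{h\in\mathcal F}|h(W)-\mathbb Eh(W)|\le\mathbb E\max_{h\in\mathcal F}|h(W)-h(W')|\le C\sqrt{\log(2|\mathcal F|)/m}.$$
Choosing supports and discretizing entries gives a 1-net of $\mathcal M$ with log-cardinality $O(\epsilon^{-3}\Xi^2\log m)$. Take $h=S_j(\cdot+D)/\sqrt j$, over all $j$ and all $D$ in the net. Since $\Xi^2/m=\beta^2\Lambda^2/n$, the bound above is $O(\epsilon^{3/2}\Lambda/\sqrt{\log m})$.

Markov's inequality and (A.16) finish the proof. The remaining errors $O(\sqrt j)$ are absorbed because $\epsilon\Lambda\gg\sqrt{\log m}$. ∎

**Proof of Lemma A.3.** By continuity, assume $D$ has distinct eigenvalues. We use Dyson's theorem (Anderson, Guionnet and Zeitouni, 2010, Section 4.3.1). Started from the spectrum of $D$, the system
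$$dx_j=\sqrt{2/m}\,dB_j+\frac1m\sum_{l\ne j}\frac{du}{x_j-x_l}$$
has a unique strong solution, with no collisions. At time $1$ it has the law of the spectrum of $G+D$.

Let $y$ solve the same system with the same Brownian motions, started from the spectrum of $\xi D$, where $0<\xi<1$. Then $v=x-y$ satisfies
$$\dot v_j=\sum_{l\ne j}b_{jl}(v_l-v_j),\qquad b_{jl}=\frac1{m(x_j-x_l)(y_j-y_l)}>0 .$$
The differences $d_j=v_j-v_{j+1}$ start positive and satisfy
$$\dot d_j=\sum_{l\ne j,j+1}(b_{jl}-b_{j+1,l})(v_l-v_j)-\Big(2b_{j,j+1}+\sum_{l\ne j,j+1}b_{j+1,l}\Big)d_j .$$
For $l<j$, we have $b_{jl}\ge b_{j+1,l}$ and $v_l-v_j=d_l+\dots+d_{j-1}$. For $l>j+1$, we have $b_{jl}\le b_{j+1,l}$ and $v_l-v_j=-(d_j+\dots+d_{l-1})$.

So $d$ solves a linear system with continuous coefficients whose off-diagonal entries are nonnegative. Such a system preserves $d\ge0$. Take expectations at time $1$ and let $\xi\downarrow0$. ∎
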